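# A short Lyapunov proof of convergence for a projection method for bilevel variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anh, Long and Anh proved strong convergence of a projection method for solvable bilevel variational inequalities in a real Hilbert space, where the lower operator is inverse strongly monotone and the upper operator is strongly monotone and Lipschitz continuous. We prove their theorem, over its whole range of parameters, with one separation argument and one Lyapunov inequality. Only the basic properties of the metric projection are quoted. The proof needs no weak convergence, no contraction estimate, and no preliminary proof of boundedness or asymptotic regularity.

**MSC:** 47H09; 47J20; 65K10

**Keywords:** bilevel variational inequalities; hybrid steepest descent; Lyapunov function; separation; strong convergence

## 1 Introduction

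Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $\Pr_C$ is the metric projection onto $C$. For $G:\mathcal H\to\mathcal H$, put

$$\operatorname{Sol}(G,C):=\{z\in C:\langle G(z),y-z\rangle\ge0\ \ \forall y\in C\}.$$

Given also $F:C\to\mathcal H$, the *bilevel variational inequality* (BVI) asks for a point

$$x^*\in\operatorname{Sol}(G,C)\quad\text{with}\quad\langle F(x^*),z-x^*\rangle\ge0\quad\forall z\in\operatorname{Sol}(G,C).$$

Let $\Omega$ be the set of such points. For example, $F(x)=x$ selects the element of $\operatorname{Sol}(G,C)$ of least norm.

Anh, Long and Anh [1] studied the iteration

$$y^k=T(x^k),\qquad x^{k+1}=y^k-\mu\alpha_kF(y^k),\qquad\text{where }T(x):=\Pr_C(x-\lambda G(x)),\tag{1.1}$$

under the following assumptions:

- (A₁) $G$ is $\eta$-inverse strongly monotone on $\mathcal H$, and $F$ is $\beta$-strongly monotone on $C$;
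- (A₂) $F$ has Lipschitz constant $L$ on $C$;
- (A₃) $\Omega\ne\emptyset$.

They showed that, for parameters satisfying (2.1) below, both sequences converge strongly to the solution. The endpoint $\lambda=2\eta$ is allowed. There $T$ can be any nonexpansive mapping with a fixed point (take $C=\mathcal H$, $G=I-T$, $\eta=\frac12$), so arguments that require an averaged mapping do not give the whole theorem.

Scheme (1.1) is an instance of Yamada's hybrid steepest descent method [2], which extends Halpern's iteration [3]. The proof in [1] has the same plan as Yamada's (see [4, Section 4]). It introduces the fixed points $\xi^k$ of the contractions $(I-\mu\alpha_kF)T$, proves their convergence by weak compactness and demiclosedness, and then shows that $x^k-\xi^k\to0$.

The simplest earlier proof known to us is that of Xu and Kim [5]. It starts from a contraction estimate for $I-\mu\alpha_kF$ and establishes, in turn:

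1. boundedness of $(x^k)$;
2. asymptotic regularity, $x^k-T(x^k)\to0$, by a lemma on perturbed scalar recursions;
3. $\liminf_k\langle F(x^*),x^k-x^*\rangle\ge0$, by weak compactness and demiclosedness;
4. $x^k\to x^*$, by a second use of the scalar lemma.

This is also the standard route for Halpern's iteration; see [6], [7, Theorem 30.1] and the recent formalization [8]. Aoyama and Kimura [9], using a technique of Suzuki [10], reduce hybrid steepest descent to Halpern's iteration, whose convergence must then be supplied. Proof mining can remove weak compactness from these arguments [4, 11, 12]; the resulting proofs are quantitative and considerably longer.

Our aim is to dispense with the contraction estimate and with steps 1–3. Those steps serve to control the term $\langle F(x^*),y^k-x^*\rangle$, which has no definite sign. We cancel this term instead, up to an arbitrarily small error, by using the Lyapunov function

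$$\tfrac12\|y^k-x^*\|^2+\mu\alpha_k\,g(y^k).$$

The quadratic function $g$ comes from a single projection onto a convex set (Lemma 2.4), without reference to the iterates. One recursion remains, and it is solved by taking a product. Since $F$ is never compared at two iterates, the same proof allows linear growth in place of Lipschitz continuity (Corollary 3.2).

We have not seen this proof elsewhere, but its ingredients have precedents. Lemma 2.4 is a Farkas-type statement, suggested by the description of a fixed point set as an intersection of half-spaces [7, Proposition 4.23]. For linear $T$ it corresponds to the decomposition in Riesz's proof of the mean ergodic theorem (see [13, Section 2]). The test functions $\|\cdot-T(z)\|^2$ occur in proofs of Baillon's ergodic theorem (see [14]), and $g$ plays the role of an approximate sub-action in ergodic optimization [15]. Correcting a Lyapunov function by a term of the order of the step size is a standard device in stochastic approximation [16].

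Section 2 contains the separation lemma and the algorithm. Section 3 gives the convergence proof and two consequences.

## 2 Preliminaries

**Definition 2.1** Let $D\subseteq\mathcal H$ and $\beta,\eta,L>0$. A mapping $\varphi:D\to\mathcal H$ is called

- (i) *$\beta$-strongly monotone* if $\langle\varphi(x)-\varphi(y),x-y\rangle\ge\beta\|x-y\|^2$;
- (ii) *$\eta$-inverse strongly monotone* if $\langle\varphi(x)-\varphi(y),x-y\rangle\ge\eta\|\varphi(x)-\varphi(y)\|^2$;
- (iii) *$L$-Lipschitz continuous* if $\|\varphi(x)-\varphi(y)\|\le L\|x-y\|$, and *nonexpansive* if this holds with $L=1$.

Each inequality is required for all $x,y\in D$. We write $\operatorname{Fix}(\varphi)$ for the set of fixed points of $\varphi$.

By a *quadratic* we mean a function $x\mapsto c\|x\|^2+\langle w,x\rangle+c'$ on $\mathcal H$, with $c,c'\in\mathbb R$ and $w\in\mathcal H$. The quadratics form a vector space.

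We use two textbook facts [7, Chapters 3 and 4].

**Property 2.2** Let $D\subseteq\mathcal H$ be nonempty, closed and convex. Every $x\in\mathcal H$ has a unique nearest point $\Pr_D(x)$ in $D$, and:

- (a) $\Pr_D$ is nonexpansive;
- (b) $p=\Pr_D(x)$ if and only if $p\in D$ and $\langle x-p,y-p\rangle\le0$ for all $y\in D$.

The first lemma is the usual reformulation of the lower problem.

**Lemma 2.3** *If $G$ is $\eta$-inverse strongly monotone on $\mathcal H$ and $0<\lambda\le2\eta$, then the mapping $T$ in (1.1) is nonexpansive and $\operatorname{Fix}(T)=\operatorname{Sol}(G,C)$.*

*Proof* By Property 2.2(a),

$$\begin{aligned}\|T(x)-T(y)\|^2&\le\|x-y-\lambda(G(x)-G(y))\|^2\\&\le\|x-y\|^2-\lambda(2\eta-\lambda)\|G(x)-G(y)\|^2\le\|x-y\|^2.\end{aligned}$$

By Property 2.2(b), $z=T(z)$ means that $z\in C$ and $\lambda\langle G(z),y-z\rangle\ge0$ for all $y\in C$. □

The second lemma supplies the correction term.

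**Lemma 2.4** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $T(0)=0$, and let $b\in\mathcal H$ satisfy $\langle b,z\rangle\ge0$ for all $z\in\operatorname{Fix}(T)$. For every $\varepsilon>0$ there are a vector $a$ with $\|a-b\|\le\varepsilon$ and a quadratic $g$ such that*

$$g(T(x))\le g(x)+\langle a,x\rangle+\varepsilon\qquad\forall x\in\mathcal H.$$

*Proof* Fix $\varepsilon$, and let $K$ be the set of all $a\in\mathcal H$ for which some quadratic $g$ satisfies the displayed inequality. Taking convex combinations of pairs $(a,g)$ shows that $K$ is convex, and $g=0$ shows that $0\in K$. It suffices to prove that $b$ lies in the closure $\overline K$.

Otherwise $d:=\Pr_{\overline K}(b)-b\ne0$, and Property 2.2(b) gives $\langle a-b,d\rangle\ge\|d\|^2>0$ for all $a\in K$. With $a=0$ we get $\langle b,d\rangle<0$. Hence a positive multiple $z$ of $d$ satisfies

$$\langle a,z\rangle>\langle b,z\rangle=-\varepsilon\qquad\forall a\in K.$$

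By the hypothesis on $b$, we have $T(z)\ne z$. Since $\|T(z)\|\le\|z\|$,

$$2\langle T(z)-z,z\rangle=\|T(z)\|^2-\|z\|^2-\|T(z)-z\|^2<0.$$

We can therefore choose $c>0$ so that $a_0:=2c(T(z)-z)$ satisfies $\langle a_0,z\rangle=-\varepsilon$. Then $a_0\notin K$. However, for $g(x):=c\|x-T(z)\|^2$ and every $x$, nonexpansiveness gives

$$\begin{aligned}g(T(x))\le c\|x-z\|^2&=g(x)+\langle a_0,x-z\rangle-c\|T(z)-z\|^2\\&\le g(x)+\langle a_0,x\rangle+\varepsilon.\end{aligned}$$

Thus $a_0\in K$, a contradiction. □

We now state the method with the parameter conditions of [1].

**Algorithm 2.5** ([1, Algorithm 2.6])

*Step 0.* Take $x^0\in C$ and parameters satisfying

$$\begin{cases}0<\lambda\le2\eta,\qquad0<\mu<\frac{2\beta}{L^2},\\[2pt]0<\alpha_k\le\min\{1,\frac1\tau\},\quad\text{where }\tau=1-\sqrt{1-\mu(2\beta-\mu L^2)},\\[2pt]\alpha_k\to0,\qquad\sum_{k}\alpha_k=\infty,\qquad\big|\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\big|\to0.\end{cases}\tag{2.1}$$

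*Step 1.* For $k=0,1,\dots$, set

$$y^k:=\Pr_C(x^k-\lambda G(x^k)),\qquad x^{k+1}:=y^k-\mu\alpha_kF(y^k).$$

## 3 Convergence results

**Theorem 3.1** ([1, Theorem 3.1]) *Suppose that $F:C\to\mathcal H$ and $G:\mathcal H\to\mathcal H$ satisfy* (A₁)–(A₃). *Then $\Omega$ consists of one point $x^*$, and both sequences $(x^k)$ and $(y^k)$ of Algorithm 2.5 converge strongly to $x^*$.*

*Proof* Take any $x^*\in\Omega$. We prove convergence to $x^*$, which also gives uniqueness. Replacing $C$, $F$, $G$ by $C-x^*$, $F(\cdot+x^*)$, $G(\cdot+x^*)$ and translating the iterates, we may assume that $x^*=0$.

Put $b:=F(0)$ and $s_k:=\mu\alpha_k$. By (A₁) and (A₂), there is a constant $M$ with

$$\langle F(y)-b,y\rangle\ge\beta\|y\|^2,\qquad\|F(y)\|\le M(1+\|y\|)\qquad\forall y\in C.\tag{3.1}$$

Since $1-\frac{\alpha_{k+1}}{\alpha_k}=\alpha_{k+1}\big(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\big)$, conditions (2.1) give

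$$s_k\to0,\qquad\sum_ks_k=\infty,\qquad\frac{s_{k+1}}{s_k}\to1.\tag{3.2}$$

Fix $\varepsilon\in(0,\beta/6]$. By Lemma 2.3 and $0\in\Omega$, Lemma 2.4 applies to $T$ and $b$. With the resulting $a$ and $g$, define

$$V_k:=\tfrac12\|y^k\|^2+s_kg(y^k),\qquad h(x):=g(x)+\langle a,x\rangle+\varepsilon,\qquad r_k:=\sqrt{1+\|y^k\|^2}.$$

The symbols $O$ and $o$ refer to $k\to\infty$ with $\varepsilon$ fixed. We do not assume that $(r_k)$ is bounded.

As $y^k\in C$, (3.1) gives $\|x^{k+1}-y^k\|=s_k\|F(y^k)\|=O(s_kr_k)$. Because $g$ and $h$ are fixed quadratics, $g(y^k)$ and $h(y^k)$ are $O(r_k^2)$, and $h(x^{k+1})-h(y^k)=O(s_kr_k^2)$. Hence, by (3.2),

$$V_k=\tfrac12\|y^k\|^2+o(r_k^2),\qquad s_{k+1}h(x^{k+1})=s_kh(y^k)+o(s_kr_k^2).\tag{3.3}$$

We have $y^{k+1}=T(x^{k+1})$, and for all $x$ we have $\|T(x)\|\le\|x\|$ and $g(T(x))\le h(x)$. Therefore

$$\begin{aligned}V_{k+1}&\le\tfrac12\|x^{k+1}\|^2+s_{k+1}h(x^{k+1})\\&=\tfrac12\|y^k\|^2-s_k\langle F(y^k),y^k\rangle+s_kh(y^k)+o(s_kr_k^2)\\&=V_k-s_k\langle F(y^k)-b,y^k\rangle+s_k\big(\langle a-b,y^k\rangle+\varepsilon\big)+o(s_kr_k^2)\\&\le V_k-\beta s_k\|y^k\|^2+2\varepsilon s_kr_k^2+o(s_kr_k^2).\end{aligned}$$

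The last line uses (3.1), $\|a-b\|\le\varepsilon$ and $\|y^k\|+1\le2r_k^2$. By the first relation in (3.3) and $3\varepsilon\le\beta/2$, it follows that for all large $k$,

$$V_{k+1}-(1-\beta s_k)V_k\le s_k\Big(3\varepsilon r_k^2-\frac\beta2\|y^k\|^2\Big)\le3\varepsilon s_k.\tag{3.4}$$

Choose $m$ so that (3.4) and $\beta s_k<1$ hold for all $k\ge m$. Iterating (3.4) gives

$$V_n-\frac{3\varepsilon}\beta\le\Big(V_m-\frac{3\varepsilon}\beta\Big)\prod_{k=m}^{n-1}(1-\beta s_k)\qquad(n>m).$$

The product tends to $0$ because $\sum_ks_k=\infty$, so $\limsup_nV_n\le3\varepsilon/\beta$. By (3.3), $1+2V_n=(1+o(1))(1+\|y^n\|^2)$, and hence

$$\limsup_{n\to\infty}\|y^n\|^2\le\frac{6\varepsilon}\beta.$$

The iterates do not depend on $\varepsilon$, so $y^k\to0$. Finally, $\|x^{k+1}-y^k\|=O(s_kr_k)\to0$, so $x^k\to0$ as well. □

The monotonicity and continuity of $F$, and the conditions on $\mu$ and $\alpha_k$, entered only through (3.1) and (3.2). The proof therefore also covers some discontinuous operators, for which $I-\mu\alpha_kF$ cannot be a contraction.

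**Corollary 3.2** *Let $G$ be $\eta$-inverse strongly monotone on $\mathcal H$ and let $0<\lambda\le2\eta$. Let $F:C\to\mathcal H$, and suppose that there are $x^*\in\Omega$ and $\beta,M>0$ with*

$$\langle F(y)-F(x^*),y-x^*\rangle\ge\beta\|y-x^*\|^2,\qquad\|F(y)\|\le M(1+\|y-x^*\|)\qquad\forall y\in C.$$

*If $\mu>0$, $\alpha_k>0$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\alpha_{k+1}/\alpha_k\to1$, then for every $x^0\in\mathcal H$ both sequences in (1.1) converge strongly to $x^*$.*

*Proof* After translating $x^*$ to $0$, the hypotheses give (3.1) and (3.2). The rest of the proof of Theorem 3.1 is unchanged. □

The choice $F(x)=x$ recovers the minimum-norm result [1, Corollary 3.2].

**Corollary 3.3** *Let $G$, $\lambda$, $\mu$ and $(\alpha_k)$ be as in Corollary 3.2, and assume that $\operatorname{Sol}(G,C)\ne\emptyset$. For every $x^0\in\mathcal H$, the sequences*

$$y^k=\Pr_C(x^k-\lambda G(x^k)),\qquad x^{k+1}=(1-\mu\alpha_k)y^k$$

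*converge strongly to $\Pr_{\operatorname{Sol}(G,C)}(0)$.*

*Proof* The fixed point set of a nonexpansive mapping of $\mathcal H$ is closed and convex [7, Proposition 4.23]. By Lemma 2.3, the point $x^*:=\Pr_{\operatorname{Sol}(G,C)}(0)$ is therefore defined. By Property 2.2(b), it solves (BVI) for $F(x)=x$. Corollary 3.2 applies with $\beta=1$ and $M=1+\|x^*\|$. □
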